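# Sharp Integrability of Multipliers for Convex Continuous-Time Maximization with Polynomial Constraints and Generic Right-Hand Side

Claude

*Autonomous unpublished manuscript*

We study the maximization of a convex integral functional subject to $g_i(x(t))\ge\beta_i(t)+b_i$. The $g_i$ are time-independent convex polynomials of degree at most $d$, not all affine, and the $\beta_i$ are bounded and measurable. Let $k$ be the smaller of the number of variables and the number of non-affine constraints. For almost every constant vector $b$, and with no constraint qualification, every maximizer has a multiplier that lies in $L_p$ for all $p<(kd+1)/(k(d-1))$. For every even $d$ and every $k$ we construct a problem in which, for an open set of $b$, no multiplier reaches this exponent, although a uniform Slater condition holds and the linearized system is regular. For quadratic constraints the critical exponent is $2+1/k$.

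*Keywords:* Continuous-time programming, reverse convex constraints, convex polynomials, integrability of multipliers.

*2020 Mathematics Subject Classification:* 90C46, 90C26, 90C31.

## 1. Introduction

We are concerned with the family of problems

$$
(\mathrm P_b)\qquad
\begin{aligned}
&\text{maximize}\quad J(x(\cdot))=\int_0^T f(t,x(t))\,dt,\qquad x(\cdot)\in L_\infty([0,T],\mathbb R^n),\\
&\text{subject to}\quad g_i(x(t))\ge \beta_i(t)+b_i\quad\text{a.e. in }[0,T],\quad i=1,\dots,m,
\end{aligned}
$$

where $f(t,\cdot)$ is convex, the $g_i$ are convex polynomials, $\beta$ is bounded and measurable, and $b\in\mathbb R^m$.

Continuous-time programming goes back to Bellman [2], and its nonlinear theory to Hanson and Mond [9]. A persistent difficulty is that multipliers may exist at almost every instant and still fail to belong to a useful function space. Do Monte and de Oliveira [8] obtained multipliers under a Mangasarian–Fromovitz type condition, using the theorem of the alternative of Arutyunov et al. [1]. Asymptotic optimality conditions, and a constraint qualification derived from them, appear in [7] and [13].

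Vicanović and Marinković [17] treated convex maximization under convex constraints of the form $g(t,x(t))\ge0$, and separated affine from non-affine constraints. Their Theorems 3.4 and 3.6 assert that bounded multipliers exist under a Slater condition and regularity of a linearized system. These hypotheses do not suffice, even for an integrable multiplier (Example 4.1). One degenerate problem, however, does not tell us how much of the conclusion survives for typical data.

We answer this question for $(\mathrm P_b)$. Suppose that the degrees of the $g_i$ are at most an even number $d$ and that $q\ge1$ of the $g_i$ are non-affine. Put

$$
k=\min\{n,q\},\qquad p^*=\frac{kd+1}{k(d-1)}=\frac d{d-1}+\frac1{k(d-1)}. \tag{1}
$$

Outside a null set of vectors $b$, which does not depend on the objective, every maximizer has a multiplier, and all its multipliers belong to $L_p$ for $p<p^*$ (Theorem 3.8). For all $n$, $q$ and $d$, there is a problem satisfying the hypotheses of [17, Theorem 3.4] that has no multiplier in $L_{p^*}$ for an open set of $b$ (Theorem 4.2). Its right-hand side $\beta$ is built from a continuous space-filling curve. Thus affine constraints cost no integrability, while each of the first $n$ non-affine constraints lowers the exponent. If the coefficients of the polynomials may depend on time, no exponent above $1$ remains (Example 4.4).

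The closest earlier results are qualitative. Spingarn and Rockafellar [15] proved that active gradients are independent for almost every right-hand side. Bolte et al. [3] studied semialgebraic constraints, and Jiang et al. [11] showed that, after a random constant perturbation, independence holds at almost every value of a parameter. Such statements give multipliers at almost every instant without controlling their integrals. For general polynomial maps, estimates of near-critical values in the manner of Yomdin [18] give a tail of order $\lambda^{-1}$ for the multipliers. We obtain the exact order $\lambda^{-p^*}$. In (1), the first summand comes from convexity of the constraints and the second from maximality.

Three known ideas enter the proofs. Lemma 3.3 is a variant of the passage to basic solutions of Hillestad and Jacobsen [10]. Lemma 3.5 adapts the talweg argument of D'Acunto and Kurdyka [5]. Chains of constraints like the one in Theorem 4.2 are familiar from the theory of error bounds; see [4].

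Section 2 contains notation and auxiliary facts. The multiplier rule is proved in Section 3, and the examples that limit it are constructed in Section 4.

## 2. Preliminaries

We first fix the notation and the standing assumptions, and then collect the tools.

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball and $\operatorname{meas}$ for Lebesgue measure. A prime denotes transposition. The relation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $d$, the polynomials under consideration and a fixed radius $R$. We assume the following.

**(A1)** $g_1,\dots,g_m$ are convex polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$ is even. Exactly $q\ge1$ of them are non-affine, and $\beta\in L_\infty([0,T],\mathbb R^m)$.

**(A2)** $f(t,\cdot)$ is convex for a.e. $t$, and $f(\cdot,x)$ is measurable for every $x$. For each $R$ there is $M$ such that, for a.e. $t$, $|f(t,\cdot)|\le M$ on $B(0,R)$.

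Assumption (A2) is the one made in [17]. For $c\in\mathbb R^m$ let $F(c)=\{x:g(x)\ge c\}$. We call $c$ *nondegenerate* if, at every $x$, the gradients $\nabla g_i(x)$ with $g_i(x)=c_i$ are linearly independent. Sard's theorem, applied to each subfamily of the $g_i$, shows that almost every $c$ is nondegenerate.

### 2.2. Auxiliary results

Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and hence Borel. We also use two standard facts [6, Chapters 3, 6 and 7].

**(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** For a semialgebraic family of maps $\gamma_w:Y_w\to\mathbb R^l$ with $Y_w\subset\mathbb R$, there is a number $N$ with the following property. Each $Y_w$ is the union of a finite set and at most $N$ open intervals, on each of which $\gamma_w$ is $C^1$ and has monotone coordinates.

Let $G:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, and let $D=|\det\nabla G|$ be positive on a Borel set $X$. The area formula gives

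$$
\operatorname{meas}X=\int_{\mathbb R^n}\ \sum_{x\in X,\ G(x)=c}\frac1{D(x)}\,dc. \tag{2}
$$

By Bézout's theorem the sum has at most $d^n$ terms.

For a polynomial $h$, let $W_h=\operatorname{span}\{\nabla h(x):x\in\mathbb R^n\}$ and let $\pi_h$ be the orthogonal projection onto $W_h$.

**Lemma 2.1.** *Let $h$ be a convex polynomial of degree at most $d$. If $x,y\in B(0,R)$ and $h(y)\le h(x)$, then*

$$|\pi_h(y-x)|^d\lesssim\langle\nabla h(x),x-y\rangle .$$

**Proof.** The right-hand side, which we call $\tau$, is nonnegative by convexity. We may assume that $\pi_h(y-x)=\ell e$ with $\ell>0$ and $|e|=1$. Write

$$\varphi(s)=h(x+se)-h(x)=\sum_{i=1}^d\alpha_is^i .$$

A convex function that is constant on one line is constant on all parallel lines. Hence $\varphi\equiv0$ would give $e\perp W_h$, which is false. By compactness, $\max_i|\alpha_i|$ is bounded away from zero over all $x\in B(0,R)$ and all unit vectors $e\in W_h$.

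Since $h$ is constant along $W_h^\perp$, we have $\varphi(\ell)=h(y)-h(x)\le0$ and $\alpha_1\ell=-\tau$. Convexity gives $-\tau\le\varphi\le0$ on $[0,\ell]$. Equivalence of norms on polynomials of degree at most $d$, applied to $s\mapsto\varphi(\ell s)$, yields $|\alpha_i|\ell^i\lesssim\tau$ for every $i$. As $\ell\le2R$, we obtain $\ell^d\lesssim\tau$. $\square$

**Remark 2.2.** The linearized system of [17] consists of functions $\phi_0(t,x),\dots,\phi_m(t,x)$, which are the negatives of the linearized increment of the objective and of the linearized constraints at a maximizer. They are affine in $x$, with bounded coefficients. The system is called *regular* if there are a bounded measurable $\bar x(\cdot)$ and numbers $R\ge0$, $\alpha>0$ with the following property. For a.e. $t$ and every $x$ with $|x-\bar x(t)|\ge R$, some unit vector $e$ satisfies $\langle\nabla_x\phi_l(t,x),e\rangle\ge\alpha$ for all $l$ at which $\max_l\phi_l(t,x)$ is attained.

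Suppose that $\max_l\phi_l(t,x)\ge c_0|x|-C$ for some constants $c_0>0$ and $C$. Then the system is regular: take $\bar x=0$ and $e=x/|x|$, and use

$$\langle\nabla_x\phi_l(t,x),e\rangle=\frac{\phi_l(t,x)-\phi_l(t,0)}{|x|}.$$

In particular, this applies whenever the constraints include an upper and a lower bound for each coordinate.

## 3. Optimality conditions

**Definition 3.1.** A feasible $\hat x(\cdot)$ is a *local maximizer* of $(\mathrm P_b)$ if, for some $\delta>0$, it maximizes $J$ among feasible $x(\cdot)$ with $\|x-\hat x\|_\infty\le\delta$. A *multiplier* for $\hat x(\cdot)$ is a measurable function $u:[0,T]\to\mathbb R^m$ such that, for a.e. $t$,

1. $u(t)\ge0$;
2. $u'(t)\big(g(\hat x(t))-\beta(t)-b\big)=0$;
3. $f(t,x)+u'(t)g(x)\ge f(t,\hat x(t))+u'(t)g(\hat x(t))$ for all $x\in\mathbb R^n$.

These are the conditions of [17, Theorem 3.4], without boundedness of $u$. The third is equivalent to

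$$-\sum_{i=1}^m u_i(t)\nabla g_i(\hat x(t))\in\partial_xf(t,\hat x(t)). \tag{3}$$

We first work at a single instant.

**Definition 3.2.** Let $x\in F(c)$, $u\in\mathbb R^m_+$ and $u'(g(x)-c)=0$. Put $a=-\sum_iu_i\nabla g_i(x)$. The pair $(x,u)$ is *$\delta$-optimal for $c$* if $|a|\le1$ and $x$ maximizes $\langle a,\cdot\rangle$ on $F(c)\cap B(x,\delta)$. It is *optimal* if this holds for every $\delta>0$.

**Lemma 3.3.** *Let $c$ be nondegenerate, let $F(c)$ be compact, and let $(x_0,u)$ be optimal for $c$. Then there is an optimal pair $(x,u)$ with exactly $n$ active constraints.*

**Proof.** The set of $x$ for which $(x,u)$ is optimal is compact. Take a point $x$ of largest norm in it. At most $n$ constraints are active at $x$. If there are fewer, choose $v\ne0$ orthogonal to the active gradients. For small $|s|$, the point $x+sv$ satisfies the inactive constraints strictly, and it satisfies the active ones by convexity. Also $\langle a,v\rangle=0$.

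Suppose that $u_i>0$ and $g_i(x+sv)>c_i$. Choose $w$ orthogonal to the other active gradients, with $\langle\nabla g_i(x),w\rangle=-1$. For small $\varepsilon>0$, the point $x+sv+\varepsilon w$ is feasible and increases the objective by $\varepsilon u_i$. This is impossible.

Hence, whenever $u_i>0$, the tangent affine minorant of $g_i$ at $x$ also touches $g_i$ at $x+sv$. So $g_i$ has the same value and gradient at both points. It follows that both pairs $(x\pm sv,u)$ are optimal, contrary to the choice of $x$. $\square$

For the next three lemmas, fix $R\ge1$ and an ordered list of $n$ of the polynomials. Suppose that the affine ones come first and that the last $\kappa\ge1$ are non-affine. Index the list by

$$I=\{\kappa-n+1,\dots,\kappa\},$$

so that $g_i$ is affine exactly when $i\le0$. Put $G=(g_i)_{i\in I}$ and $D=|\det\nabla G|$. Let $\pi_j$ be the orthogonal projection onto $W_j=\sum_{i\le j}W_{g_i}$.

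Call $(x,u)\in B(0,R)\times\mathbb R_+^I$ *admissible* if

$$D(x)>0,\qquad u_1\ge\dots\ge u_\kappa,\qquad \Big|\sum_{i\in I}u_i\nabla g_i(x)\Big|\le1 .$$

For such a pair and $1\le j\le\kappa$, define

$$U_j=\max\{u_j,1\},\qquad U_{\kappa+1}=1,\qquad r_j=(U_{j+1}/U_j)^{1/(d-1)}\in(0,1].$$

Then

$$
(r_1\cdots r_\kappa)^{d-1}=\frac1{U_1},\qquad
\Big|\sum_{i\le j}u_i\nabla g_i(x)\Big|\lesssim U_{j+1}\quad(0\le j\le\kappa),\qquad |u|\lesssim U_1. \tag{4}
$$

The last estimate follows from the middle one with $j=0$, because the affine gradients are constant and independent.

**Lemma 3.4.** *Let $(x,u)$ be admissible, $1\le j\le\kappa$ and $|y|\le R+1$. Suppose that $g_i(y)=g_i(x)$ for $i\le0$ and $g_i(y)\le g_i(x)$ for $1\le i\le j$. Then the numbers $\tau_i=\langle\nabla g_i(x),x-y\rangle$, $i\le j$, are nonnegative, and*

$$|\pi_j(y-x)|\lesssim r_j,\qquad \sum_{i=1}^ju_i\tau_i\lesssim U_{j+1}r_j .$$

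**Proof.** Convexity gives $\tau_i\ge0$, and $\tau_i=0$ for $i\le0$. The vector $\sum_{i\le j}u_i\nabla g_i(x)$ lies in $W_j$, so (4) yields

$$\sum_{i=1}^ju_i\tau_i\lesssim U_{j+1}|\pi_j(y-x)|. \tag{5}$$

It is therefore enough to prove the first estimate. If $u_j\le1$, then $r_j=1$ and the estimate is trivial.

Otherwise $u_i\ge U_j$ for $1\le i\le j$. The seminorms $|\pi_jv|$ and $\sum_{i\le j}|\pi_{g_i}v|$ have the same kernel and are thus equivalent. Lemma 2.1 and (5) give

$$U_j|\pi_j(y-x)|^d\lesssim U_j\sum_{i=1}^j\tau_i\lesssim U_{j+1}|\pi_j(y-x)|,$$

which is the required bound. $\square$

**Lemma 3.5.** *For $s\in(0,1]^\kappa$, let $X(s)$ be the set of points $x$ that belong to an admissible pair with $r_j\le s_j$ for all $j$. Then*

$$\operatorname{meas}X(s)\lesssim s_1\cdots s_\kappa .$$

**Proof.** Set $s_j=1$ for $j\le0$. If $x,y\in X(s)$ and $g_i(x)=g_i(y)$ for all $i<j$, then

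$$|\pi_j(y-x)|\lesssim s_j. \tag{6}$$

This is trivial for $j\le0$. For $j\ge1$, apply Lemma 3.4 at whichever of the two points has the larger value of $g_j$.

Let $\varepsilon_j(x)$ be the distance from $\nabla g_j(x)$ to the span of the $\nabla g_i(x)$ with $i<j$. Then $D=\prod_{j\in I}\varepsilon_j$. For $c\in\mathbb R^I$ put

$$\omega_j(c)=\inf\{\varepsilon_j(x):x\in X(s),\ g_i(x)=c_i\text{ for }i\le j\},$$

with $\inf\emptyset=\infty$. This function depends only on the $c_i$ with $i\le j$. We claim that, for any fixed values of the $c_i$ with $i<j$,

$$\int_{\mathbb R}\frac{dc_j}{\omega_j(c)}\lesssim s_j. \tag{7}$$

Let $\eta>0$. For each $c_j$ with $\omega_j(c)<\infty$, choose $\gamma(c_j)\in X(s)$ such that

$$g_i(\gamma(c_j))=c_i\quad(i\le j),\qquad \varepsilon_j(\gamma(c_j))<\omega_j(c)+\eta .$$

By (S1), the choice can be made semialgebraic jointly in $s$, $\eta$ and $(c_i)_{i\le j}$. Apply (S2) to $(\gamma,\pi_j\gamma)$. Apart from finitely many points, the domain of $\gamma$ consists of a uniformly bounded number of intervals on which $\gamma$ is $C^1$ and $\pi_j\gamma$ has monotone coordinates. Hence (6) gives

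$$\int|\pi_j\dot\gamma|\,dc_j\lesssim s_j .$$

On these intervals, $\langle\nabla g_i(\gamma),\dot\gamma\rangle$ equals $0$ for $i<j$ and $1$ for $i=j$. The component of $\nabla g_j(\gamma)$ orthogonal to the preceding gradients lies in $W_j$ and has norm $\varepsilon_j(\gamma)$. Therefore

$$1\le(\omega_j(c)+\eta)\,|\pi_j\dot\gamma| .$$

Divide by $\omega_j(c)+\eta$, integrate, and let $\eta\downarrow0$. This proves (7).

By (2),

$$\operatorname{meas}X(s)\le d^n\int_{\mathbb R^I}\prod_{j\in I}\frac1{\omega_j(c)}\,dc .$$

We integrate in $c_\kappa$, then in $c_{\kappa-1}$, and so on, using (7) at each step. $\square$

So far only convexity has been used. The next lemma brings in maximality.

**Lemma 3.6.** *Let $(x,u)$ be admissible, $a=-\sum_{i\in I}u_i\nabla g_i(x)$ and $0<\rho\le1$. If $x$ maximizes $\langle a,\cdot\rangle$ on $\{y\in B(x,\rho):G(y)\ge G(x)\}$, then*

$$\rho\,D(x)\lesssim\frac1{U_1}\min_{1\le j\le\kappa}r_j .$$

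**Proof.** Write $a_i=\nabla g_i(x)$. Let $1\le l\le\kappa+1$, and let $Q$ be a square matrix whose rows have norm $\lesssim1$ and include all $a_i$ with $i<l$. Then

$$|\det Q|\lesssim U_l/U_1. \tag{8}$$

This is clear if $l=1$ or $U_1=1$. Otherwise replace the row $a_1$ by $u_1^{-1}\sum_{i<l}u_ia_i$, which preserves the determinant, and use (4).

Fix $j$. If $u_j\le1$, then $r_j=1$, and (8) with $l=\kappa+1$ gives $\rho D(x)\lesssim r_j/U_1$. Assume from now on that $u_j>1$.

Let $M$ be the matrix with rows $a_i$ for $i\le j$ and $a_i-a$ for $i>j$, and put $\theta=1+\sum_{i>j}u_i$. Then $M=(\mathrm{Id}+\chi u')\nabla G(x)$, where $\chi$ is the indicator vector of $\{i>j\}$. Thus

$$|\det M|=\theta D(x)\ge U_{j+1}D(x)>0. \tag{9}$$

Consider the subspace

$$L=\{v:\ \langle a_i,v\rangle=0\ \ (i\le0),\quad \langle a_i,v\rangle=\langle a,v\rangle\ \ (i>j)\}.$$

By (9), it has dimension $j$, and $z_i=-u_i\langle a_i,v\rangle$, $1\le i\le j$, are linear coordinates on it. They satisfy $\sum_{i=1}^jz_i=\theta\langle a,v\rangle$. The hemisphere

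$$H=\{v\in L:|v|=\rho,\ \langle a,v\rangle\ge0\}$$

is homeomorphic to a closed ball of dimension $j-1$. For $v\in H$, convexity gives $g_i(x+v)\ge g_i(x)$ when $i>j$, and equality holds when $i\le0$. Define

$$\psi_i(v)=\max\{g_i(x+v)-g_i(x),0\},\qquad 1\le i\le j .$$

If all the $\psi_i$ were positive at a point of $H$, they would also be positive at a point of $H$ with $\langle a,v\rangle>0$. This would contradict maximality. So $\min_i\psi_i=0$ throughout $H$.

We claim that all the $\psi_i$ vanish at some point of $H$. Suppose not. Then their mean $\bar\psi$ is positive on $H$, and $(\psi_i(v)-\bar\psi(v))_{i=1}^j$ is a nonzero vector with sum zero. Send $v$ to the point of $H$ whose coordinate vector is a positive multiple of this vector. The map is continuous, so Brouwer's theorem gives a fixed point $v$. Choose $i$ with $\psi_i(v)=0$. Then $z_i<0$, that is, $\langle a_i,v\rangle>0$. Convexity now gives $\psi_i(v)>0$, a contradiction.

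Let $v\in H$ be a common zero of the $\psi_i$. Lemma 3.4 applies to $y=x+v$. The entries of $Mv$ are $-\tau_l$ for $1\le l\le j$, and zero otherwise. By (8), the cofactors of row $l$ of $M$ have absolute value $\lesssim u_l/U_1$ for $1\le l\le j$. Cramer's rule and Lemma 3.4 give

$$\rho\,|\det M|\lesssim\frac1{U_1}\sum_{l=1}^ju_l\tau_l\lesssim\frac{U_{j+1}r_j}{U_1}.$$

Together with (9), this proves the lemma. $\square$

We return to the full list of constraints and define the semialgebraic function

$$\Lambda_R(c)=\sup\{|u|:(x,u)\text{ is }(1/R)\text{-optimal for }c,\ |x|\le R\}\in[0,\infty],$$

with $\sup\emptyset=0$. Note that the supremum runs over all linear objectives of norm at most one.

**Theorem 3.7.** *Assume* (A1). *For every $R\ge1$ and all $\lambda\ge1$,*

$$\operatorname{meas}\{c\in\mathbb R^m:|c|\le R,\ \Lambda_R(c)>\lambda\}\lesssim\lambda^{-p^*}.$$

**Proof.** Denote the set by $E$. We may assume that $\lambda$ is large.

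Add $2n$ affine constraints $c_j^-\le y_j\le c_j^+$, and regard the $c_j^\pm$ as further right-hand sides. This does not change $k$. Let $c\in E$, with a corresponding pair $(x,u)$ such that $|u|>\lambda$, and put $h=1/(R\sqrt n)$. Suppose that

$$x_j-h<c_j^-<x_j<c_j^+<x_j+h\qquad(j=1,\dots,n).$$

Then $(x,(u,0))$ is optimal for the enlarged system, whose feasible set lies in $B(0,R+1)$. These choices of $c^\pm$ fill a set of measure $h^{2n}$.

We now use the letters $g$, $c$, $F$ for the enlarged system. By Fubini's theorem, it is enough to estimate the measure of the set $E^+$ of nondegenerate $c$, in a fixed bounded set, for which $F(c)\subset B(0,R+1)$ and some optimal pair has $|u|>\lambda$. We apply the preceding lemmas with radius $R+1$.

Let $c\in E^+$. By Lemma 3.3, we may take a pair with exactly $n$ active constraints. If they were all affine, we would have $|u|\lesssim1$. So they can be arranged in a list $I$, with $1\le\kappa\le k$, for which the pair is admissible.

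The enlarged system has more than $n$ constraints. Among the inactive ones, let $g_*(x)\ge c_*$ have the smallest slack $\sigma=g_*(x)-c_*$. For a sufficiently large constant $K$, the radius $\rho=\sigma/K$ is at most $1$ and all inactive constraints hold on $B(x,\rho)$. Hence Lemma 3.6 applies.

Choose integers $\nu_j\ge0$ with $2^{-\nu_j-1}<r_j\le2^{-\nu_j}$, and put

$$N=\sum_j\nu_j,\qquad \bar\nu=\max_j\nu_j,\qquad X_\nu=X(2^{-\nu_1},\dots,2^{-\nu_\kappa}).$$

Lemma 3.6 and (4) give $\lambda\lesssim2^{(d-1)N}$ and

$$x\in X_\nu,\qquad G(x)=(c_i)_{i\in I},\qquad 0<g_*(x)-c_*\lesssim\frac{2^{-(d-1)N-\bar\nu}}{D(x)}. \tag{10}$$

Fix $I$, $g_*$ and $\nu$. To estimate the measure of the set of $c\in E^+$ that satisfy (10) for some $x$, integrate first in $c_*$ and then in $(c_i)_{i\in I}$. The other coordinates of $c$ are bounded. By (2) and Lemma 3.5, this measure is

$$\lesssim2^{-(d-1)N-\bar\nu}\operatorname{meas}X_\nu\lesssim2^{-dN-\bar\nu}.$$

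It remains to sum over $\nu$. Always $\bar\nu\ge N/\kappa$. If $\bar\nu\le N/\kappa+l$, then every $\nu_j$ lies between $N/\kappa-(\kappa-1)l$ and $N/\kappa+l$. For given $N$, there are at most $(\kappa l+1)^\kappa$ such vectors. Therefore

$$\sum_{\nu_1+\dots+\nu_\kappa=N}2^{-\bar\nu}\le2^{-N/\kappa}\sum_{l\ge1}(\kappa l+1)^\kappa2^{1-l}\lesssim2^{-N/k}.$$

There are finitely many choices of $I$ and $g_*$. Summing over all $N$ with $\lambda\lesssim2^{(d-1)N}$, we obtain

$$\operatorname{meas}E^+\lesssim\sum_N2^{-(d+1/k)N}\lesssim\lambda^{-(d+1/k)/(d-1)}=\lambda^{-p^*}.\qquad\square$$

**Theorem 3.8.** *Assume* (A1). *There is a null set $Z\subset\mathbb R^m$, depending only on $g$ and $\beta$, with the following property. If $b\notin Z$ and $f$ satisfies* (A2), *then every local, and hence every global, maximizer of $(\mathrm P_b)$ has a multiplier. All its multipliers belong to $L_p([0,T],\mathbb R^m)$ for $1\le p<p^*$.*

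**Proof.** Since $\Lambda_R$ is nondecreasing in $R$, Theorem 3.7 shows that $\Lambda_R^p$ is locally integrable for $1\le p<p^*$. For each $N$, Tonelli's theorem gives

$$\int_{|b|\le N}\int_0^T\Lambda_R(\beta(t)+b)^p\,dt\,db\le T\int_{|c|\le N+\|\beta\|_\infty}\Lambda_R(c)^p\,dc<\infty .$$

Use this for integers $R$, $N$ and rational $p$. Outside a null set $Z$, the function $\Lambda_R(\beta(\cdot)+b)$ then belongs to $L_p$ for all $R$ and all $p<p^*$. By Fubini's theorem, we may enlarge $Z$ by a null set so that, for $b\notin Z$, the vector $\beta(t)+b$ is nondegenerate for a.e. $t$.

Let $b\notin Z$, and let $\hat x(\cdot)$ be a local maximizer with radius $\delta$. The maximizers of $f(t,\cdot)$ on the compact set $F(\beta(t)+b)\cap B(\hat x(t),\delta)$ admit a measurable selection [14, Theorem 14.37]. Comparing it with $\hat x(\cdot)$ shows that $\hat x(t)$ is itself such a maximizer for a.e. $t$. By the subgradient inequality, $\hat x(t)$ also maximizes $\langle a,\cdot\rangle$ on this set for every $a\in\partial_xf(t,\hat x(t))$. By (A2), these subgradients are bounded by a constant $K\ge1$.

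Choose a measurable selection $a(t)\in\partial_xf(t,\hat x(t))$ [14, Theorem 14.56 and Corollary 14.6]. The active gradients are independent. The Karush–Kuhn–Tucker theorem therefore gives a unique $u(t)\ge0$, vanishing at inactive indices, such that

$$a(t)+\sum_iu_i(t)\nabla g_i(\hat x(t))=0 .$$

On each of the finitely many measurable sets where the active indices are fixed, $u(t)$ is the unique solution of a linear system with measurable coefficients. Thus $u$ is measurable, and by (3) it is a multiplier.

Finally, let $u$ be any multiplier. By (3), the pair $(\hat x(t),u(t)/K)$ is $\delta$-optimal for $\beta(t)+b$ for a.e. $t$. With $R\ge\max\{1,1/\delta,\|\hat x\|_\infty\}$, we get $|u(t)|\le K\Lambda_R(\beta(t)+b)$ a.e. $\square$

## 4. Examples

In this section $T=1$. We begin by showing that the exceptional set in Theorem 3.8 cannot be removed.

**Example 4.1.** Maximize $\int_0^1x(t)\,dt$ subject to $x(t)^2\ge t^2$ and $-x(t)\ge0$. The global maximizer is $\hat x(t)=-t$.

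The point $z=-2$ is strictly feasible. The linearized system contains $\phi_0=-x-\frac12$ and $\phi_2=x$, so it is regular by Remark 2.2. The function $\tilde x=0$ satisfies the affine constraint with equality and is infeasible. Thus the hypotheses of both Theorem 3.4 and Theorem 3.6 of [17] hold. Nevertheless, the only multiplier is $u(t)=(1/(2t),0)$, which is not integrable.

For the main construction, recall that every cube is the image of $[0,1]$ under a continuous map that carries Lebesgue measure to the uniform distribution on the cube [12]. We call such a map a *Peano curve*.

**Theorem 4.2.** *Let $n,q\ge1$ and let $d\ge2$ be even. There are data satisfying* (A1), *with $\beta$ continuous and $f(t,x)=x_1$, such that the following holds for every $b$ in a neighbourhood of $0$.*

1. *Problem $(\mathrm P_b)$ has a global maximizer.*
2. *A constant function satisfies all constraints with a uniform positive margin, and the linearized system at every global maximizer is regular.*
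3. *No global maximizer has a multiplier in $L_{p^*}$.*

**Proof.** Let $k=\min\{n,q\}$ and $\alpha=1/(8k)$. Define

$$g_0(x)=-\sum_{j=1}^kx_j,\qquad g_j(x)=x_j^d+x_{j+1}\quad(1\le j<k),\qquad g_k(x)=x_k^d .$$

All these functions are positive at

$$z=\Big(-\frac\alpha2,\frac\alpha{4k},\dots,\frac\alpha{4k}\Big).$$

Choose $0<\eta<\alpha/4$ with $g_j(z)>3\eta$ for $0\le j\le k$. Let $(\beta_0,\dots,\beta_k)$ be a Peano curve onto $[-2\eta,2\eta]^{k+1}$. The constraints of $(\mathrm P_0)$ are

$$g_j(x(t))\ge\beta_j(t)\quad(0\le j\le k),\qquad \pm x_j(t)\ge-\alpha\quad(1\le j\le n),$$

together with $q-k$ copies of the redundant constraint $x_1(t)^2\ge-1$.

Let every component of $b$ have absolute value less than $\eta$. Then $z$ is feasible with a uniform margin, and every feasible point satisfies

$$|x_j|\le\frac1{4k}\qquad(1\le j\le n). \tag{11}$$

A measurable selection of pointwise maximizers gives assertion 1. It also shows that every global maximizer is a pointwise maximizer almost everywhere. Remark 2.2 completes the proof of assertion 2.

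To prove assertion 3, regard $g_0,\dots,g_k$ as functions on $\mathbb R^k$. For $\xi\in(0,\infty)^k$ and $s>0$ put

$$\Phi(\xi,s)=\big(g_0(-\xi)-s,\ g_1(-\xi),\dots,g_k(-\xi)\big).$$

The map $\Phi$ is injective, since $\xi_k,\dots,\xi_1,s$ can be recovered in this order. Its Jacobian has absolute value

$$D(\xi)=\prod_{j=1}^kd\,\xi_j^{d-1}.$$

Let $\Omega_r=(r,2r)^k\times(0,r)$, where $r$ is so small that $2r<\alpha-\eta$ and $\Phi(\Omega_r)\subset[-\eta,\eta]^{k+1}$. Consider an instant $t$ at which

$$(\beta_j(t)+b_j)_{j=0}^k=\Phi(\xi,s),\qquad(\xi,s)\in\Omega_r. \tag{12}$$

The point $(-\xi,0)$ is feasible at this instant. We claim that every feasible $x$ with $x_1\ge-\xi_1$ has $x_j=-\xi_j$ for all $j\le k$.

Put $v_j=x_j+\xi_j$ for $j\le k$, and $v_{k+1}=0$. Then

$$v_1\ge0,\qquad v_{j+1}\ge\xi_j^d-x_j^d\quad(1\le j\le k),\qquad\sum_{j=1}^kv_j\le s<r. \tag{13}$$

Suppose first that $M=\max_{j\le k}v_j\ge2r$. We show by induction that $v_j\ge-M/(2k)$. This holds for $j=1$. If it holds for $j$, then $|x_j|\le|v_j|+\xi_j\le2M$, and (11) and (13) give

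$$v_{j+1}\ge-x_j^d\ge-x_j^2\ge-\frac M{2k}.$$

Consequently $\sum_{j\le k}v_j\ge M/2\ge r$, contrary to (13).

Hence $v_j<2r<2\xi_j$ for all $j\le k$. Now $v_j\ge0$ implies $|x_j|\le\xi_j$, and so $v_{j+1}\ge0$. In the same way, $v_j>0$ implies $v_{j+1}>0$. Since $v_1\ge0$ and $v_{k+1}=0$, all the $v_j$ vanish. This proves the claim.

Thus, at almost every instant satisfying (12), a global maximizer has $\hat x_j(t)=-\xi_j$ for $j\le k$. The constraint $g_0$, the bounds on $x_1,\dots,x_k$ and the redundant constraints are inactive there. The first $k$ components of (3) read

$$d\,\xi_1^{d-1}u_1(t)=1,\qquad d\,\xi_j^{d-1}u_j(t)=u_{j-1}(t)\quad(2\le j\le k).$$

Every multiplier therefore satisfies $u_k(t)=1/D(\xi)$.

The left-hand side of (12) is uniformly distributed on a cube of side $4\eta$ containing $[-\eta,\eta]^{k+1}$. The sets $\Phi(\Omega_r)$ with $r=2^{-i}$ are disjoint. So, for a sufficiently large $i_0$ and some $c_0>0$,

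$$
\int_0^1u_k(t)^{p^*}dt\ \ge\ \frac1{(4\eta)^{k+1}}\sum_{i\ge i_0}\int_{\Omega_{2^{-i}}}D(\xi)^{1-p^*}\,d\xi\,ds\ \ge\ c_0\sum_{i\ge i_0}2^{-i\,[\,k+1-k(d-1)(p^*-1)\,]} .
$$

By (1), $k(d-1)(p^*-1)=k+1$, so the series diverges. $\square$

The same example shows that the order in Theorem 3.7 is exact. Indeed, $\Phi(\Omega_r)$ has measure of order $r^{kd+1}$, and on it $u_k$ has order $r^{-k(d-1)}$.

**Corollary 4.3.** *Fix an even $d\ge2$. Consider the exponents $p$ such that, in every dimension and for all data satisfying* (A1) *and* (A2), *all global maximizers of $(\mathrm P_b)$ have multipliers in $L_p$ for almost every $b$. The largest such exponent is $d/(d-1)$. For quadratic constraints it is $2$.*

**Proof.** The number $p^*$ exceeds $d/(d-1)$ for every $k$ and tends to it as $k\to\infty$. Apply Theorems 3.8 and 4.2. $\square$

Our last example shows why time enters the constraints of $(\mathrm P_b)$ only through the right-hand side.

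**Example 4.4.** Let $(\gamma_1,\gamma_2)$ be a Peano curve onto $[-1,1]^2$. Put $\varepsilon(t)=e^{-1/|\gamma_2(t)|}$, with $\varepsilon(t)=0$ where $\gamma_2(t)=0$. Maximize $\int_0^1x_1(t)\,dt$ subject to

$$x_2-\varepsilon(t)x_1\ge\gamma_1(t)+b_1,\qquad x_2^2-x_2\ge b_2,\qquad-x_1-3x_2\ge-2+b_3,$$

and $\pm x_j\ge-10+b_j^\pm$ for $j=1,2$. Let all components of $b$ have absolute value less than $0.01$. The point $(-5,2)$ is feasible with a uniform margin, global maximizers exist, and the linearized system is regular.

The second constraint says that $x_2\le y_-$ or $x_2\ge y_+$, where $|y_-|<0.02$ and $y_+>0.98$. In the latter case the third constraint gives $x_1<-1/2$. Hence, whenever $|y_--b_1-\gamma_1(t)|<\varepsilon(t)/2$, the pointwise maximizer is

$$\hat x(t)=\Big(\frac{y_--b_1-\gamma_1(t)}{\varepsilon(t)},\ y_-\Big).$$

Only the first two constraints are active there, so every multiplier has $u_1(t)=1/\varepsilon(t)$. For every $p>1$,

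$$\int_0^1u_1(t)^p\,dt\ge\frac14\int_{-1}^1e^{(p-1)/|s|}\,ds=\infty .$$

Here $d=2$ and $k=1$, so constant coefficients would give every exponent below $3$ for almost every $b$. One continuous time-dependent coefficient, in an affine constraint, rules out every exponent above $1$ on an open set of $b$.
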